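\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Bop}{B}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\title{A Short Proof of the Minimax Rates for\\
Semi-relaxed Gromov--Wasserstein Network Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A block model can be fitted to a network by minimizing a semi-relaxed
Gromov--Wasserstein loss, rounding the optimal coupling, and averaging the
edges over the resulting blocks. The main theorem of Dufour, Naepels and
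Santoro states that this estimator attains the minimax rates for stochastic
block models and H\"older graphons. We give a short, self-contained proof
that never estimates the loss of the rounded coupling. The coupling enters
the loss twice, once for the rows and once for the columns, and rounding
the rows alone leaves the loss unchanged. Since the matrix to be estimated
is symmetric, a good partition of its rows is also a good partition of its
columns. One Gaussian integral controls the noise. The proof applies to
every minimizer and to every rounding that stays within its support.
\end{abstract}

\section{Introduction}

Estimating the edge probabilities of a large network is a regression problem
in which the covariates are hidden. Least squares over all partitions of the
$n$ nodes into $k$ blocks solves it at the minimax rate, both for stochastic
block models (SBMs) and for smooth graphons \cite{GLZ,KTV}. Optimal transport
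suggests a continuous version of this search, in which a node may divide its
mass among several blocks. The resulting objective is the semi-relaxed
Gromov--Wasserstein (srGW) loss of \cite{VC}.

Dufour, Naepels and Santoro \cite{DNS} minimize this loss, send each node to
the block that holds the largest share of its mass, and refit the connection
probabilities. Their main result \cite[Thm.~3.5]{DNS} is that the minimax
rates survive. Their argument seeks to show that rounding raises the loss by
$O(1/n)$, and then appeals to the analysis of least squares in \cite{GLZ}.
The first step is delicate, because the loss is quadratic and nodes that are
rounded together interact. In fact, the rounding bound fails in the
generality in which it is stated (Remark~\ref{rem:gap}). We show that the
theorem holds for a simpler reason, which needs no such bound.

\paragraph{Contributions.}
We prove both parts of \cite[Thm.~3.5]{DNS}, for the same estimator and with
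the same rates and failure probabilities. There are three steps.
\begin{enumerate}
\item The rounded labels are the \emph{row} labels of a block matrix that
fits the data at least as well as every symmetric $k$-block model
(Lemma~\ref{lem:rows}).
\item By symmetry, this bounds the error of the estimator, which uses the
same labels for rows and columns (Proposition~\ref{prop:sym}).
\item The bound involves the noise only through its projections onto
$k^{2n}$ subspaces of dimension at most $k^2+1$, and these projections are
small (Lemma~\ref{lem:noise}).
\end{enumerate}
The only result that we quote in the proof is Hoeffding's lemma.

\paragraph{Related work.}
The closest work is \cite{DNS}, and we know of no other proof of its theorem.
Queric et al.\ \cite{QVBC} prove consistency of related srGW estimators for a
fixed number of blocks. Van Assel et al.\ \cite{VA} give a convexity
condition under which some optimal coupling is deterministic.

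Each of our tools has precedents. First-order conditions for semi-relaxed
couplings are due to Murray and Pickarski \cite{MP}; see also
\cite[Lem.~3.1]{DNS} and \cite[Thm.~3.3]{BE}. Using separate couplings for
rows and columns is the bilinear relaxation of \cite{RVFC,SVP}. That good
one-sided clusterings combine into a good two-sided one is known from
approximation algorithms for co-clustering \cite{PHG,ADK,JSB}. The
least-squares basic inequality, the union bound over labelings and the block
approximation of a graphon are used as in \cite{GLZ,GLMZ,KTV}. Averaging
over an auxiliary Gaussian vector is a standard device, used for quadratic
forms by Hsu, Kakade and Zhang \cite{HKZ}. Our contribution is the
observation that one-sided rounding and symmetry together make an optimality
gap unnecessary.

\paragraph{Structure of the paper.}
Section~\ref{sec:setting} fixes the models and notation.
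Section~\ref{sec:main} defines the estimator, states the three steps and the
theorem, and compares the argument with the earlier one.
Section~\ref{sec:discussion} discusses its scope. The proofs are in
Appendix~\ref{app:proofs}.

\section{Setting and background}\label{sec:setting}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm
and inner product. A \emph{labeling} is a map $[n]\to[k]$. For labelings
$z,y$ and $Q\in\R^{k\times k}$, let $Q[z,y]$ be the $n\times n$ matrix with
entries $Q_{z(i),y(j)}$. A \emph{block model} is a matrix $T=Q[w,w]$, where
$w$ is a labeling and $Q\in[0,1]^{k\times k}$ is symmetric. Blocks may be
empty.

\paragraph{SBMs and graphons.}
We observe the adjacency matrix $E\in\{0,1\}^{n\times n}$ of an undirected
graph without loops, where $n\ge2$. Given the latent variables, the entries
$E_{ij}$ with $i<j$ are independent. Let $\theta^*$ be the conditional mean
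of $E$; its diagonal is zero.

In an SBM, the latent variable is a labeling $z^*$, and
$\theta^*_{ij}=B^*_{z^*(i),z^*(j)}$ for $i\ne j$, with
$B^*\in[0,1]^{k\times k}$ symmetric. In a graphon model, the latent variables
are $\xi_1,\dots,\xi_n\in[0,1]$, and $\theta^*_{ij}=W(\xi_i,\xi_j)$ for
$i\ne j$, with $W:[0,1]^2\to[0,1]$ symmetric. The only property of an
$\alpha$-H\"older graphon that we use is
\begin{equation}\label{eq:holder}
 |W(u,v)-W(u',v')|\le L\bigl(|u-u'|+|v-v'|\bigr)^{\beta},
 \qquad \beta=\alpha\wedge1 .
\end{equation}
We condition on the latent variables throughout. The bounds are uniform in
them, and therefore also hold unconditionally.

\section{Main results}\label{sec:main}

\subsection{From couplings to the estimator}

Let $\Pi$ be the set of nonnegative $n\times k$ matrices whose rows each sum
to $1/n$. It is a product of simplices, and its vertices are the couplings
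$\pi^z_{ia}=n^{-1}\mathbf 1\{z(i)=a\}$ given by labelings $z$. Define
\[
 \cL_B(\pi,\sigma)=\sum_{i,j=1}^n\sum_{a,b=1}^k
   (E_{ij}-B_{ab})^2\,\pi_{ia}\,\sigma_{jb}.
\]
This form is bilinear in $(\pi,\sigma)$, and it is symmetric when $B$ is. At
a pair of vertices it is a least-squares loss:
\begin{equation}\label{eq:vertices}
 \cL_B(\pi^z,\pi^y)=n^{-2}\,\|E-B[z,y]\|^2 .
\end{equation}
The srGW loss is $\cL_B(\pi,\pi)$. For fixed $\pi$, it is minimized over $B$
by the symmetric matrix of weighted means
\[
 \Bop(\pi)_{ab}=\frac{\sum_{i,j}E_{ij}\,\pi_{ia}\pi_{jb}}
                     {\sum_{i,j}\pi_{ia}\pi_{jb}},
\]
where $0/0=0$; entries that belong to an empty block do not affect the loss.

\begin{definition}[The estimator]\label{def:est}
Take any $\hat\pi\in\argmin_{\pi\in\Pi}\cL_{\Bop(\pi)}(\pi,\pi)$ and any
labeling $\hat z$ such that $\hat\pi_{i,\hat z(i)}>0$ for all $i$. Set
$\hat\theta=\Bop(\pi^{\hat z})[\hat z,\hat z]$.
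\end{definition}

Thus $\hat\theta$ is $E$ averaged over the blocks of $\hat z$. The estimator
of \cite[Sec.~3.3]{DNS} is the special case in which $\hat z(i)$ is the first
index $a$ that maximizes $\hat\pi_{ia}$.

\subsection{Rounding the rows is enough}

The two statements of this subsection are deterministic. The first says that
$\hat z$ does at least as well as any block model, provided that the columns
may be labeled separately.

\begin{lemma}\label{lem:rows}
There is a labeling $\hat y$ such that $M=\Bop(\hat\pi)[\hat z,\hat y]$
satisfies $\|E-M\|\le\|E-T\|$ for every block model $T$.
\end{lemma}

The labeling $\hat y$ is used only in the analysis, and it need not resemble
$\hat z$. Now fix a block model $T$. For labelings $z,y$, let $P_{z,y}$ be
the orthogonal projection of $\R^{n\times n}$ onto the subspace
\[
 V_{z,y}=\bigl\{Q[z,y]+cT:\ Q\in\R^{k\times k},\ c\in\R\bigr\},
 \qquad \dim V_{z,y}\le k^2+1 .
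\]

\begin{proposition}\label{prop:sym}
We have $\|\hat\theta-T\|\le 3\max_{z,y}\|P_{z,y}(E-T)\|$.
\end{proposition}

The idea is that $M$ must be close to $T$, so the rows of $T$ vary little
within the blocks of $\hat z$. Because $T$ is symmetric, the same is true of
its columns.

\subsection{Rates for SBMs and graphons}

\begin{lemma}\label{lem:noise}
Let $T$ be a block model that depends only on the latent variables, and let
$t\ge0$. With probability at least $1-e^{-t}$,
\[
 \max_{z,y}\|P_{z,y}(E-\theta^*)\|\le s_t,
 \qquad\text{where}\quad s_t=\sqrt{k^2+1+4n\log k+2t}.
\]
\end{lemma}

Write $E-T=(\theta^*-T)+(E-\theta^*)$. Since projections do not increase
norms, Proposition~\ref{prop:sym} and Lemma~\ref{lem:noise} give
\begin{equation}\label{eq:oracle}
 \|\hat\theta-T\|\le 3\|T-\theta^*\|+3s_t
 \qquad\text{with probability at least }1-e^{-t}.
\end{equation}
This holds simultaneously for all choices of $\hat\pi$ and $\hat z$ in
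Definition~\ref{def:est}. Both rates follow by choosing $T$ and $t$.

\begin{theorem}[{\cite[Thm.~3.5]{DNS}}]\label{thm:main}
Let $\hat\theta$ be as in Definition~\ref{def:est}, and let $C'>0$.

\smallskip\noindent
\textbf{(i) SBM.} If $E$ follows an SBM with $k$ blocks, then with
probability at least $1-\exp(-C'n\log k)$,
\[
 \frac1{n^2}\bigl\|\hat\theta-B^*[z^*,z^*]\bigr\|^2
 \le C\Bigl(\frac{k^2}{n^2}+\frac{\log k}{n}\Bigr),
 \qquad C=18\,(7+2C').
\]
\textbf{(ii) Graphon.} If $E$ follows a graphon that satisfies
\eqref{eq:holder}, and $k=\lceil n^{1/((\alpha\wedge1)+1)}\rceil$, then with
probability at least $1-\exp(-C'n\log n)$,
\[
 \frac1{n^2}\bigl\|\hat\theta-\theta^*\bigr\|^2
 \le C\Bigl(n^{-\frac{2\alpha}{\alpha+1}}+\frac{\log n}{n}\Bigr),
 \qquad C=25\,(2L^2+15+2C').
\]
\end{theorem}

As in \cite{GLZ}, the constant in (ii) is uniform over the H\"older ball; its
dependence on $L$ is left implicit in \cite{DNS}. The matching lower bounds
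are those of \cite{GLZ}.

\paragraph{Comparison with prior work.}
The proof in \cite{DNS} derives a first-order condition at each node,
estimates the second-order cost of merging the mass of that node, sums these
costs, and compares the outcome with the discrete least-squares solution. It
then imports the concentration bounds of \cite{GLZ} and solves a quadratic
inequality. Those bounds split the noise term into several parts, one of
which needs a covering argument; a condensed account is in
\cite[Sec.~2.2]{GM}. Here one directional derivative and one matrix identity
replace the rounding analysis. There is no second-order term, and ties need
no separate treatment. Including $T$ in the subspaces $V_{z,y}$ lets a single
Gaussian integral handle all of the noise, in both models.

\begin{remark}[The optimality gap]\label{rem:gap}
Proposition~3.3 of \cite{DNS} asserts that, for any fixed
$B\in[0,1]^{k\times k}$, rounding a local minimizer of
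$\pi\mapsto\cL_B(\pi,\pi)$ to its heaviest blocks costs at most
$\|B\|_\infty^2/n$. Take $E=0$, $k=2$ and $B=I_2$. The loss is
$\nu_1^2+\nu_2^2$, where $\nu_a=\sum_i\pi_{ia}$, so the uniform coupling is a
global minimizer, with loss $1/2$. Rounding puts every node in the first
block and gives loss $1$. The assertion therefore fails for $n\ge3$. The
reason is that rounding one node can destroy the first-order condition at
the others. In this example $B$ is not fitted to $E$, so it does not decide
whether the gap is small at a joint minimizer over $(\pi,B)$. Our proof does
not depend on the answer.
\end{remark}

\section{Discussion}\label{sec:discussion}

The proof needs no balance or separation of the blocks, and it applies
unchanged to independent edge weights in $[0,1]$. We have not treated the
refinement for sparse graphs in \cite[Cor.~3.6]{DNS}.

Like \cite[Thm.~3.5]{DNS}, Theorem~\ref{thm:main} concerns a global minimizer
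of the srGW loss. The proof uses only two consequences of minimality: the
coupling is stationary, and its loss is at most that of the block model $T$.
Stationarity alone is not enough, contrary to \cite[Rem.~3.4]{DNS}. For the
uniform coupling, $\Bop(\pi)$ is a constant matrix, so this coupling is
stationary for every graph; yet its heaviest-block rounding gives a constant
estimate. It would be useful to know when a practical solver reaches a
stationary coupling whose loss is small enough.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rows}]
Put $B=\Bop(\hat\pi)$. The pair $(\hat\pi,B)$ minimizes the srGW loss jointly
over couplings and matrices. The matrix $\psi=\pi^{\hat z}-\hat\pi$ has zero
row sums and vanishes wherever $\hat\pi$ does. Hence
$\hat\pi+\varepsilon\psi\in\Pi$ for all small $\varepsilon$ of either sign,
and the derivative of the loss along this line, $2\cL_B(\psi,\hat\pi)$, is
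zero. The linear function $\cL_B(\pi^{\hat z},\cdot)$ attains its minimum
over $\Pi$ at a vertex $\pi^{\hat y}$. So, for every block model $T=Q[w,w]$,
\[
 \cL_B(\pi^{\hat z},\pi^{\hat y})
 \le\cL_B(\pi^{\hat z},\hat\pi)
 =\cL_B(\hat\pi,\hat\pi)
 \le\cL_Q(\pi^w,\pi^w).
\]
By \eqref{eq:vertices}, this is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
Put $R=E-T$ and $\Delta=\max_{z,y}\|P_{z,y}R\|$. Lemma~\ref{lem:rows} says
that $\|R-(M-T)\|^2\le\|R\|^2$. Expanding, and using
$M-T\in V_{\hat z,\hat y}$, we get
\[
 \|M-T\|^2\le2\langle R,M-T\rangle\le2\Delta\,\|M-T\|,
 \qquad\text{so}\qquad \|M-T\|\le2\Delta .
\]
Let $H$ be the $n\times n$ orthogonal projection matrix that averages a
vector over each block of $\hat z$. Then $\hat\theta=HEH$, so
\begin{equation}\label{eq:split}
 \hat\theta-T=HRH-(I-H)T-HT(I-H).
\end{equation}
The first term is the orthogonal projection of $R$ onto
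$\{Q[\hat z,\hat z]:Q\in\R^{k\times k}\}\subseteq V_{\hat z,\hat z}$, so its
norm is at most $\Delta$. For the other two, the symmetry of $T$ and the
identity $HM=M$ give
\[
 \|HT(I-H)\|\le\|T(I-H)\|=\|(I-H)T\|=\|(I-H)(T-M)\|\le2\Delta .
\]
The three terms of \eqref{eq:split} are mutually orthogonal because
$H(I-H)=0$. Therefore $\|\hat\theta-T\|^2\le(1+4+4)\Delta^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Hoeffding's lemma \cite{Hoe} states that a centered random variable $X$ with
values in an interval of length one satisfies
$\Ex e^{\lambda X}\le e^{\lambda^2/8}$ for all $\lambda\in\R$. Put
$N=E-\theta^*$. For every fixed $G\in\R^{n\times n}$, independence gives
\[
 \Ex e^{\langle N,G\rangle}
 =\prod_{i<j}\Ex e^{(G_{ij}+G_{ji})N_{ij}}
 \le\prod_{i<j}e^{(G_{ij}+G_{ji})^2/8}
 \le e^{\|G\|^2/4}.
\]
Fix $z,y$, and now let $G$ be a standard Gaussian vector in $V_{z,y}$,
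independent of $N$. Then
\[
 \Ex_N\, e^{\|P_{z,y}N\|^2/2}
 =\Ex_N\Ex_G\, e^{\langle N,G\rangle}
 \le\Ex_G\, e^{\|G\|^2/4}
 =2^{(\dim V_{z,y})/2}
 \le e^{(k^2+1)/2}.
\]
By Markov's inequality, $\|P_{z,y}N\|>s_t$ has probability at most
$k^{-2n}e^{-t}$. Sum over the $k^{2n}$ pairs $(z,y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The probability bound is vacuous for $k=1$, so let $k\ge2$; then
$n+1\le3n\log k$. Take $T=B^*[z^*,z^*]$ and $t=C'n\log k$ in
\eqref{eq:oracle}. The matrices $T$ and $\theta^*$ differ only on the
diagonal, so $\|T-\theta^*\|^2\le n$, and
\[
 \|\hat\theta-T\|^2\le18\,(n+s_t^2)\le18\bigl(k^2+(7+2C')\,n\log k\bigr).
\]

(ii) Divide $[0,1]$ into $k$ intervals of equal length, and let $m_i$ be the
midpoint of the one that contains $\xi_i$. Then $T_{ij}=W(m_i,m_j)$ defines a
block model. By \eqref{eq:holder}, with the diagonal counted separately,
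$\|T-\theta^*\|^2\le L^2n^2k^{-2\beta}+n$. Take $t=C'n\log n$ in
\eqref{eq:oracle}. The triangle and Cauchy--Schwarz inequalities give
\[
 \|\hat\theta-\theta^*\|^2
 \le\bigl(4\|T-\theta^*\|+3s_t\bigr)^2
 \le25\bigl(L^2n^2k^{-2\beta}+n+s_t^2\bigr).
\]
Since $n^{1/(\beta+1)}\le k\le2n^{1/(\beta+1)}$, $k\le n$ and
$n+1\le3n\log n$, we obtain
\[
 \frac1{n^2}\|\hat\theta-\theta^*\|^2
 \le25\Bigl((L^2+4)\,n^{-\frac{2\beta}{\beta+1}}
            +(7+2C')\frac{\log n}{n}\Bigr).
\]
If $\alpha\le1$, then $\beta=\alpha$. If $\alpha>1$, then
$n^{-2\beta/(\beta+1)}=1/n\le2(\log n)/n$. In both cases the stated bound
follows.
\end{proof}

\end{document}
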